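# The Exact Threshold for Global Convergence of KL and Entropy Regularized Policy Optimization in Two-Player Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy optimization with an entropy coefficient $\alpha$ and a reverse Kullback-Leibler (KL) coefficient $\beta$ is a simple method for self-play. Ota et al. (2026) proved that in a zero-sum game with payoff matrix $R$ it converges locally when $\alpha(\alpha+2\beta)>\|R\|_2^2/4$. We prove that it converges from every fully mixed initial policy when $\alpha(\alpha+2\beta)\ge L(R)^2$. The constant $L(R)$ is read off the $2\times2$ submatrices of $R$. It is at most $\|R\|_2/2$ and at most the largest absolute payoff. For every $R$, the condition is also necessary if convergence is required for all reference policies. In particular, the method converges in all zero-sum games with payoffs in $[-1,1]$, of any size, if and only if $\alpha(\alpha+2\beta)\ge1$. We also determine the exact worst-case linear rate, and the rate $\Theta(1/t)$ at the threshold. The convergence guarantee extends to multi-player general-sum games and to finite-length games with simultaneous moves.

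## 1. Introduction

Self-play with gradient-like updates tends to cycle in zero-sum games. A common remedy is to reward entropy and to penalize the reverse KL divergence from the previous policy. The resulting update is known as magnetic mirror descent (Sokota et al., 2023), and it is the policy update of the KLENT agent (Ota et al., 2026). To use it, one needs to know how large the coefficients $\alpha$ and $\beta$ of the two terms must be.

These two papers give guarantees of which neither contains the other. Sokota et al. prove global convergence when $\alpha\beta\ge\max_{a,b}R_{ab}^2$. Ota et al. obtain the condition $\alpha(\alpha+2\beta)>\|R\|_2^2/4$, which matches their experiments on Matching Pennies. However, their theorem only covers initial policies near the equilibrium, and its threshold can grow quadratically with the number of actions. We therefore ask: *Exactly how much regularization makes self-play converge from an arbitrary initial policy?*

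We answer this question with a new one-step inequality for the KL divergence from the equilibrium. Our results are the following.

> 1. We prove global convergence under $\alpha(\alpha+2\beta)\ge L(R)^2$. This region contains both earlier ones, and the bounds do not depend on the number of actions.
> 2. We show, for every payoff matrix, that the threshold, the linear rate and the one-step contraction factor are optimal in the worst case over reference policies.
> 3. We extend the guarantee to multi-player general-sum games, a case left open by Ota et al., and to finite-length games with simultaneous moves.

The update rule itself is unchanged, and all results assume exact action values.

## 2. Problem Setting

A normal-form game has $N$ players with finite action sets and payoff functions $u_i$. A policy profile $\pi=(\pi_1,\dots,\pi_N)$ lies in the product of simplices $\Delta$, and $\operatorname{int}\Delta$ is the set of fully mixed profiles. The vector $Q_i(\pi)$ lists the expected payoffs of the actions of player $i$ against $\pi_{-i}$, and $Q=(Q_1,\dots,Q_N)$. We write $D(\pi\|\nu)=\sum_iD_{\rm KL}(\pi_i\|\nu_i)$ and
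$$
\|d\|^2=\sum_i\|d_i\|_1^2,\qquad \|g\|_*^2=\sum_i\Bigl(\frac{\max g_i-\min g_i}{2}\Bigr)^2 .
$$
The seminorm $\|\cdot\|_*$ ignores constants added to a block. If every $d_i$ sums to zero, then $\langle g,d\rangle\le\|g\|_*\|d\|$.

Our main case is a two-player zero-sum game, where $\pi=(p,q)$ and $Q(\pi)=(Rq,-R^\top p)$. Its *interaction constant* is
$$
L(R)=\frac14\max_{a,a',b,b'}\bigl|R_{ab}-R_{ab'}-R_{a'b}+R_{a'b'}\bigr| .
$$
The expression inside the absolute value equals $(e_a-e_{a'})^\top R(e_b-e_{b'})$, so
$$
L(R)\le\min\Bigl\{\max_{a,b}|R_{ab}|,\ \tfrac12\|R\|_2\Bigr\}.\tag{1}
$$

## 3. Related Work

### 3.1 Regularized Policy Optimization in Games

The closest results are the two described above. Sokota et al. (2023) treat monotone $L$-Lipschitz operators with a general mirror map. With step size $1/\beta$, they show that the divergence from the equilibrium contracts by the factor $\beta/(\alpha+\beta)$ when $\alpha\beta\ge L^2$. Our proof starts from the same three-point identity as theirs. Ota et al. (2026) compute the Jacobian at the fixed point in a weighted norm, and we reuse that computation for our lower bounds.

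Cen et al. (2021) obtain faster rates for the regularized game with extragradient and optimistic updates, which are different algorithms. Zhao and Zhu (2021) prove a linear rate at a suitable constant step size for a method closely related to logistic fictitious play. In continuous time, every $\alpha>0$ gives convergence in zero-sum polymatrix games (Leonardos et al., 2021). For general-sum games with payoffs in $[0,1]$, Sun et al. (2024) prove linear convergence when $\alpha$ exceeds twice the total number of actions.

### 3.2 Forward-Backward Splitting

The update is a forward-backward step in the geometry of the KL divergence. In Euclidean geometry, the factor $(\beta^2+L^2)/(\alpha+\beta)^2$ is classical and follows by expanding a square (see Chen and Rockafellar, 1997; Balamurugan and Bach, 2016). That expansion is not available for the KL divergence and the $\ell_1$ norm. Bùi and Combettes (2021) give a general convergence theory for the Bregman version. One of their sufficient conditions, stated for mirror maps that are differentiable on the whole space, corresponds to $2\alpha\beta>L^2$. We show that the full Euclidean range $\alpha(\alpha+2\beta)>L^2$ gives a contraction for every norm and every strongly convex mirror map (Remark A.6).

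## 4. Policy Update Rule

Fix $\alpha,\beta>0$. Player $i$ maximizes $\langle Q_i(\pi),\pi_i'\rangle-\beta D_{\rm KL}(\pi_i'\|\pi_i)+\alpha H(\pi_i')$ over $\pi_i'$, where $H$ is the entropy. All players update at the same time. With $\sigma$ denoting the softmax applied to each block, this gives
$$
\pi_{t+1}=\sigma\!\left(\frac{Q(\pi_t)+\beta\log\pi_t}{\alpha+\beta}\right),\qquad\pi_0\in\operatorname{int}\Delta .\tag{2}
$$
The fixed points are the logit quantal response equilibria $\pi^*=\sigma(Q(\pi^*)/\alpha)$ (McKelvey and Palfrey, 1995). They exist by Brouwer's theorem. In a two-player zero-sum game the fixed point is unique, because two fixed points $\pi,\nu$ satisfy
$$
\alpha\bigl(D(\pi\|\nu)+D(\nu\|\pi)\bigr)=\langle Q(\pi)-Q(\nu),\pi-\nu\rangle=0 .
$$

A *shift* of $R$ is a matrix $R+x\mathbf 1^\top+\mathbf 1y^\top$. Shifts do not change $L(R)$. Running (2) on this shift is the same as running it on $R$ with the entropy bonuses replaced by KL penalties toward the reference policies $\sigma(x/\alpha)$ and $\sigma(-y/\alpha)$.

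## 5. Theoretical Analysis

Section 5.1 treats two-player zero-sum normal-form games. Sections 5.2 and 5.3 give the extensions. Throughout, $V_t=D(\pi^*\|\pi_t)$ and $E_0=\|\log\pi_0-\log\pi^*\|_*$.

### 5.1 Normal-Form Games

Let $L=L(R)$ and
$$
\rho^2=\frac{\beta^2+L^2}{(\alpha+\beta)^2},\qquad\kappa=\max\Bigl\{\rho^2,\frac{\beta}{\alpha+\beta}\Bigr\}.\tag{3}
$$

**Theorem 5.1.** *In a two-player zero-sum game, the update (2) converges to the unique fixed point from every $\pi_0\in\operatorname{int}\Delta$ whenever*
$$
\alpha(\alpha+2\beta)\ge L(R)^2,\tag{4}
$$
*that is, whenever $\rho\le1$. More precisely:*

*(a) For all $\alpha,\beta>0$, we have $V_{t+1}\le\kappa V_t$.*

*(b) If $\rho<1$, then $\kappa<1$, and moreover $V_t\le C\rho^{2t}$.*

*(c) If $\rho\ge1$, then $V_t\le C(\rho^2-1+1/t)$ for $t\ge1$.*

*The constant $C$ depends only on $\alpha,\beta,L$ and an upper bound on $E_0$.*

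For the uniform initial policy, $E_0\le\sqrt2\max_{a,b}|R_{ab}|/\alpha$, so none of these bounds involves the number of actions.

By (1), condition (4) contains the conditions of both Ota et al. and Sokota et al. For an $n\times n$ matrix with entries $\pm1$, the local threshold $\|R\|_2^2/4$ lies between $n/4$ and $n^2/4$, while $L(R)^2\le1$. The argument of Sokota et al. can also be run with $L(R)$. It then needs $\beta\ge L^2/\alpha$, while (4) needs only $\beta\ge(L^2-\alpha^2)/(2\alpha)$. For $\beta>L^2/\alpha$, part (a) recovers their rate and part (b) strictly improves it. Part (c) also shows that a small violation of (4) can only cause a small oscillation.

The proof is in Appendix A.2. Its main step compares the current policy with a point on the segment between the equilibrium and the next policy. The zero-sum property cancels the payoff term along this segment, and the position of the point is chosen to give the exact constant.

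The next theorem shows that the threshold and the factors $\rho$ and $\kappa$ are optimal for every matrix.

**Theorem 5.2.** *Let $R$ be any matrix with $L(R)>0$.*

*(a) If (4) fails, there is a shift of $R$ on which $(\pi_t)$ fails to converge for Lebesgue-almost every $\pi_0$.*

*(b) If (4) holds and $0<r<\rho$, there is a shift of $R$ on which $V_t=O(r^{2t})$ holds only for a null set of $\pi_0$.*

*(c) No constant smaller than $\kappa$ satisfies Theorem 5.1(a) for all shifts of $R$ and all $\pi_0$.*

The proof is in Appendix A.3. For fixed $\alpha$, the rate $\rho$ is smallest at $\beta=L^2/\alpha$. Theorem 5.2 therefore shows that this choice, the largest step size allowed by Sokota et al., is optimal in the worst case. Combining Theorem 5.1 with the Matching Pennies example of Section 6.1 gives the following.

**Corollary 5.3.** *The update (2) converges in every two-player zero-sum game with payoffs in $[-1,1]$, from every $\pi_0\in\operatorname{int}\Delta$, if and only if $\alpha(\alpha+2\beta)\ge1$.*

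### 5.2 Multi-Player General-Sum Games

For $L,\mu\ge0$, call an $N$-player game *$(L,\mu)$-regular* if for all $\pi,\nu\in\Delta$,
$$
\|Q(\pi)-Q(\nu)\|_*\le L\|\pi-\nu\|,\qquad\langle Q(\pi)-Q(\nu),\pi-\nu\rangle\le\mu\|\pi-\nu\|^2 .
$$
Every finite game is regular, and Lemma A.2 computes admissible constants from the payoff tensors. Two-player zero-sum games and pairwise zero-sum polymatrix games have $\mu=0$.

**Theorem 5.4.** *In an $(L,\mu)$-regular game, replace $\rho$ in (3) by*
$$
\rho^2=\frac{\beta^2+2\beta\mu+L^2}{(\alpha+\beta)^2}.
$$
*Then parts (a)–(c) of Theorem 5.1 hold for any fixed point $\pi^*$, with $C$ depending also on $\mu$ and $N$. In particular, if*
$$
\alpha(\alpha+2\beta)\ge L^2+2\beta\mu,\tag{5}
$$
*then the fixed point is unique and attracts every $\pi_0\in\operatorname{int}\Delta$.*

Condition (5) is optimal for every pair $0\le\mu\le L$ (Remark B.1).

### 5.3 Finite-Length Games

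Consider a two-player zero-sum game with finitely many fully observed states and a bounded number of steps. At a non-terminal state $s$, the players choose actions $a,b$ simultaneously, and the next state is drawn from $P(\cdot|s,a,b)$. Terminal states carry payoffs in $[-1,1]$. Let $h(s)$ be the largest possible number of steps remaining from $s$, and let $v^\pi(s)$ be the expected terminal payoff under $\pi$. Define the stage matrix
$$
R_s^\pi(a,b)=\sum_{s'}P(s'|s,a,b)\,v^\pi(s').
$$
At iteration $t$, the update (2) is applied at every state $s$ with the matrix $R_s^{\pi_t}$. This is the KLENT policy update with exact action values. Backward induction gives a unique fixed point $\pi^*$. Let $L=\max_sL(R_s^{\pi^*})\le1$, and define $\kappa$ by (3).

**Theorem 5.5.** *If $\alpha(\alpha+2\beta)\ge L^2$, then $\pi_t\to\pi^*$ from every fully mixed initial policy. If the inequality is strict, then $\|\pi_t(s)-\pi^*(s)\|=O\bigl(t^{h(s)-1}\kappa^{t/2}\bigr)$ at every non-terminal state $s$.*

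The proof is in Appendix A.4. It follows that Corollary 5.3 also holds for finite-length games, with a threshold that does not depend on the length.

In a turn-based game each stage matrix has one row or one column, so $L=0$ and all $\alpha,\beta>0$ are allowed. This agrees with the finite-length theorem of Ota et al. The values $(\alpha,\beta)=(0.03,0.1)$ that they use for board games give $\alpha(\alpha+2\beta)=0.0069$. These values can therefore fail once moves are simultaneous.

## 6. Examples

Both statements in this section are proved in Appendix B.

### 6.1 Matching Pennies

This game shows that both terms in Theorem 5.1(c) have the right order near the threshold.

**Proposition 6.1.** *Let $R=L\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ with $L>0$, and let $\pi_0\ne\pi^*$. If $\rho=1$, then $V_t=\Theta(1/t)$. If $\rho>1$, then $(\pi_t)$ does not converge, and $\limsup_tV_t\ge c_0(1-1/\rho)$ for an absolute constant $c_0>0$.*

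### 6.2 Local Stability without Global Convergence

Let $C_p=\operatorname{diag}(p)-pp^\top$. Ota et al. deduce their theorem from the finer local condition $\alpha(\alpha+2\beta)>\|C_{p^*}^{1/2}RC_{q^*}^{1/2}\|_2^2$, which depends on the equilibrium. This finer condition does not imply global convergence, however large the margin.

**Proposition 6.2.** *For all $\alpha,\beta,\varepsilon>0$, there is a $3\times3$ zero-sum game with $\|C_{p^*}^{1/2}RC_{q^*}^{1/2}\|_2<\varepsilon$ in which (2) fails to converge from a nonempty open set of initial policies.*

## 7. Conclusions

We have identified $\alpha(\alpha+2\beta)\ge L(R)^2$ as the exact condition under which KL and entropy regularized self-play converges for all initial policies and all reference policies. We have also determined the worst-case rates inside this region and on its boundary.

A limitation is that the necessity statements concern a class of games: all shifts of a matrix, all games with bounded payoffs, or all games with given $(L,\mu)$. A single game with a fixed reference policy may converge with less regularization. Sampling error and function approximation are also outside our analysis.

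# Appendix

## A. Details of Theoretical Analysis

### A.1 Definitions and Lemmas

We use Kullback's refinement of Pinsker's inequality (see Fedotov et al., 2003). It states that all probability vectors $p,q$ satisfy
$$
D_{\rm KL}(p\|q)\ge\tfrac12\|p-q\|_1^2+\tfrac1{36}\|p-q\|_1^4 .\tag{6}
$$
In particular, $D(\pi\|\nu)\ge\frac12\|\pi-\nu\|^2$. We write $g\equiv g'$ when $g-g'$ is constant on each player's block.

**Definition A.1 (Distances to a fixed point).** Given a fixed point $\pi^*$ and $\pi\in\operatorname{int}\Delta$, put $\xi(\pi)=\log\pi-\log\pi^*$ and
$$
V(\pi)=D(\pi^*\|\pi),\qquad Y(\pi)=\tfrac12\|\pi-\pi^*\|^2,\qquad G(\pi)=D(\pi\|\pi^*)-Y(\pi).
$$
By (6), $Y\le V$ and $G\ge0$. For a profile $\nu$, let $C_\nu$ be the block-diagonal matrix with blocks $C_{\nu_i}$. Define
$$
S_\pi=\int_0^1C_{\sigma(\log\pi^*+\tau\xi(\pi))}\,d\tau,\qquad|g|_\pi^2=g^\top S_\pi\,g .
$$
The seminorm $|\cdot|_\pi$ also ignores constants added to a block.

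**Lemma A.2 (Regularity constants).** *For a function $w$ of the joint action and $i\ne j$, let $L_{ij}(w)$ be the largest interaction constant among the matrices obtained by fixing the actions of all players other than $i,j$. Put $L_{ii}=0$. Every game is $(L,\mu)$-regular with*
$$
L=\bigl\|\bigl(L_{ij}(u_i)\bigr)_{i,j}\bigr\|_2,\qquad\mu=\bigl\|\bigl(L_{ij}(\tfrac{u_i+u_j}2)\bigr)_{i,j}\bigr\|_2 .
$$
*In particular, a two-player zero-sum game is $(L(R),0)$-regular.*

*Proof.* A nonzero vector $v$ with zero sum equals $\frac{2}{\|v\|_1}\sum_{b,b'}v_b^+v_{b'}^-(e_b-e_{b'})$. The coefficients in this sum add up to $\|v\|_1/2$. Hence every matrix $A$ satisfies
$$
\tfrac12(\max Av-\min Av)\le L(A)\|v\|_1 .
$$

Let $d=\pi-\nu$. Along the segment from $\nu$ to $\pi$, the derivative of $Q_i$ is $\sum_{j\ne i}U_i^{ij}d_j$. Here $U_k^{ij}$ is the matrix of $u_k$ in the actions of $i$ and $j$, averaged over the actions of the other players. Since $L(\cdot)$ is a seminorm, $L(U_i^{ij})\le L_{ij}(u_i)$. So the derivative of $Q$ has $\|\cdot\|_*$ at most $L\|d\|$. Its inner product with $d$ is
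$$
\sum_{i\ne j}d_i^\top U_i^{ij}d_j=\sum_{i\ne j}d_i^\top\frac{U_i^{ij}+U_j^{ij}}2d_j\le\sum_{i\neq j}L_{ij}(\tfrac{u_i+u_j}2)\|d_i\|_1\|d_j\|_1\le\mu\|d\|^2 .
$$
Integrating along the segment proves both bounds. ∎

**Lemma A.3 (Geometry of the softmax).** *Let $\pi,\pi'\in\operatorname{int}\Delta$, $\xi=\xi(\pi)$ and $\xi'=\xi(\pi')$.*

*(a) We have $S_\pi\xi=\pi-\pi^*$ and $|\xi|_\pi^2=D(\pi^*\|\pi)+D(\pi\|\pi^*)\ge\|\pi-\pi^*\|^2$. Also $|g|_\pi\le\|g\|_*$ for all $g$.*

*(b) For all $g$, $|g|_{\pi'}^2\le e^{2\|\xi'-\xi\|_*}|g|_\pi^2$.*

*(c) If $\|\xi\|_*\le\Lambda$, then $V(\pi)\le\Lambda^2$ and $V(\pi)^2\le\Gamma\,G(\pi)$, where $\Gamma=(1+2\Lambda)^2(3\sqrt N+\Lambda)^2$.*

*Proof.* (a) The Jacobian of $\sigma$ at $x$ is $C_{\sigma(x)}$. Hence $S_\pi\xi=\pi-\pi^*$, and $|\xi|_\pi^2=\langle\xi,\pi-\pi^*\rangle$ is the sum of the two divergences. Next, $g_i^\top C_{\nu_i}g_i$ is the variance of $g_i$ under $\nu_i$. A variance is at most the square of half the range.

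(b) For $\tau\in[0,1]$, each entry of $\sigma(\log\pi^*+\tau\xi')$ is at most $e^{2\|\xi'-\xi\|_*}$ times the same entry of $\sigma(\log\pi^*+\tau\xi)$. The claim follows from $\operatorname{Var}_{\nu_i}(g_i)=\min_c\sum_a\nu_i(a)(g_i(a)-c)^2$.

(c) By (a), both $V(\pi)$ and $G(\pi)$ are at most $\Lambda^2$. Each $\xi_i$ has a nonnegative entry and a nonpositive entry, so $|\xi_i(a)|\le2\Lambda$. We have
$$
V(\pi)=\sum_{i,a}\pi_i(a)\int_0^{-\xi_i(a)}ve^v\,dv,\qquad D(\pi\|\pi^*)=\sum_{i,a}\pi_i(a)\int_0^{-\xi_i(a)}(e^v-1)\,dv .
$$
Since $0<ve^v/(e^v-1)\le1+|v|$ for $v\ne0$, it follows that $V(\pi)\le(1+2\Lambda)D(\pi\|\pi^*)$. By (6) and the Cauchy-Schwarz inequality, $G\ge Y^2/(9N)$. Therefore $D(\pi\|\pi^*)=Y+G\le(3\sqrt N+\Lambda)\sqrt G$. ∎

### A.2 Global Convergence in Normal-Form Games

In this subsection the game is $(L,\mu)$-regular, and $\rho$ is as in Theorem 5.4. We allow an error $\zeta$ in the action values, which is needed for finite-length games.

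**Lemma A.4 (One-step inequality).** *Let $\pi\in\operatorname{int}\Delta$ and $\pi'=\sigma\bigl((Q(\pi)+\zeta+\beta\log\pi)/(\alpha+\beta)\bigr)$. For every $k\ge\beta/(\alpha+\beta)$,*
$$
V(\pi')+\frac{\alpha}{\alpha+\beta}G(\pi')\le kV(\pi)+\Bigl(\frac{\rho^2}{k}-1\Bigr)Y(\pi')+\frac{\langle\zeta,\pi'-\pi^*\rangle}{\alpha+\beta}.\tag{7}
$$

*Proof.* Write $d=\pi'-\pi^*$ and $V=V(\pi)$. Let $V',Y',G'$ denote the values at $\pi'$.

*Step 1: Three-point identity.* The update and the fixed-point equation give
$$
\alpha(\log\pi'-\log\pi^*)+\beta(\log\pi'-\log\pi)\equiv Q(\pi)-Q(\pi^*)+\zeta .
$$
Take the inner product with $d$. We have $\langle\log\pi'-\log\pi^*,d\rangle=V'+G'+Y'$ and $\langle\log\pi'-\log\pi,d\rangle=D(\pi'\|\pi)+V'-V$. Hence
$$
(\alpha+\beta)V'+\alpha(G'+Y')+\beta D(\pi'\|\pi)=\beta V+\langle Q(\pi)-Q(\pi^*),d\rangle+\langle\zeta,d\rangle .\tag{8}
$$

*Step 2: An intermediate policy.* Put $\gamma=k(\alpha+\beta)$, $\tau=\beta/\gamma\in(0,1]$ and $m=\pi^*+\tau d$. The classical compensation identity, which follows by expanding the definitions, reads
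$$
\tau D(\pi'\|\pi)+(1-\tau)D(\pi^*\|\pi)=D(m\|\pi)+\tau D(\pi'\|m)+(1-\tau)D(\pi^*\|m).
$$
Apply Pinsker's inequality to the three terms on the right. Since $\pi'-m=(1-\tau)d$ and $m-\pi^*=\tau d$, their sum is at least $\frac12\|m-\pi\|^2+\tau(1-\tau)Y'$. Multiplying by $\gamma$ gives
$$
\beta D(\pi'\|\pi)+(\gamma-\beta)V\ge\frac\gamma2\|m-\pi\|^2+\Bigl(\beta-\frac{\beta^2}\gamma\Bigr)Y'.\tag{9}
$$

*Step 3: Splitting the payoff term at $m$.* By regularity and Young's inequality,
$$
\begin{aligned}
\langle Q(\pi)-Q(\pi^*),d\rangle&=\langle Q(\pi)-Q(m),d\rangle+\tau^{-1}\langle Q(m)-Q(\pi^*),m-\pi^*\rangle\\
&\le L\|\pi-m\|\,\|d\|+\mu\tau\|d\|^2\\
&\le\frac\gamma2\|\pi-m\|^2+\frac{L^2+2\beta\mu}{\gamma}Y'.
\end{aligned}\tag{10}
$$

*Step 4: Combining the bounds.* Substitute (9) and (10) into (8). The terms in $\|\pi-m\|^2$ cancel, and we are left with
$$
(\alpha+\beta)V'+\alpha G'\le\gamma V+\Bigl(\frac{\beta^2+2\beta\mu+L^2}{\gamma}-\alpha-\beta\Bigr)Y'+\langle\zeta,d\rangle .
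$$
Dividing by $\alpha+\beta$ gives (7). ∎

**Lemma A.5 (Bounded logits).** *The iterates of (2), with $\xi_t=\xi(\pi_t)$, satisfy*
$$
(\alpha+\beta)\xi_{t+1}\equiv\beta\xi_t+Q(\pi_t)-Q(\pi^*),\tag{11}
$$
$$
(\alpha+\beta)\|\xi_{t+1}\|_*\le\beta\|\xi_t\|_*+L\|\pi_t-\pi^*\|.\tag{12}
$$
*Hence $\|\xi_t\|_*\le\Lambda:=\max\{E_0,2\sqrt NL/\alpha\}$ for all $t$. If $(\pi_t)$ converges, its limit is a fixed point in $\operatorname{int}\Delta$.*

*Proof.* Subtracting the fixed-point equation from the logarithm of (2) gives (11), and regularity gives (12). The bound $\Lambda$ follows by induction from $\|\pi_t-\pi^*\|\le2\sqrt N$. The iterates thus stay in a compact subset of $\operatorname{int}\Delta$, on which the update is continuous. ∎

**Proof of Theorems 5.1 and 5.4.** By Lemma A.2, Theorem 5.1 is the case $N=2$, $\mu=0$ of Theorem 5.4.

*Step 1: Part (a).* Apply (7) with $\zeta=0$ and $k=\kappa$. The coefficient of $Y$ is nonpositive and $G\ge0$, so $V_{t+1}\le\kappa V_t$.

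*Step 2: Part (b).* Let $\rho<1$, so that $\kappa<1$. By part (a) and Lemma A.3(c), $\|\pi_t-\pi^*\|\le\sqrt{2V_t}\le\sqrt2E_0\kappa^{t/2}$. Summing (12) over $t$ gives
$$
\sum_{t\ge0}\|\xi_t\|_*\le\Sigma:=\frac{E_0}{\alpha}\Bigl(\alpha+\beta+\frac{\sqrt2L}{1-\sqrt\kappa}\Bigr).
$$
Put $W_t=|\xi_t|_{\pi_t}^2$ and $g_t=Q(\pi_t)-Q(\pi^*)$. By (11), Lemma A.3(a) and regularity,
$$
(\alpha+\beta)^2|\xi_{t+1}|_{\pi_t}^2=\beta^2W_t+2\beta\langle g_t,\pi_t-\pi^*\rangle+|g_t|_{\pi_t}^2\le(\beta^2+2\beta\mu+L^2)W_t .
$$
Lemma A.3(b) now gives $W_{t+1}\le\rho^2e^{2\|\xi_t\|_*+2\|\xi_{t+1}\|_*}W_t$. Therefore
$$
V_t\le W_t\le E_0^2e^{4\Sigma}\rho^{2t}.
$$

*Step 3: Part (c).* Let $\rho\ge1$. Take $\Lambda$ from Lemma A.5 and $\Gamma$ from Lemma A.3(c), and put $K=(\alpha+\beta)\Gamma/\alpha$. Inequality (7) with $k=1$, together with $Y\le V$, gives
$$
V_{t+1}+V_{t+1}^2/K\le V_t+(\rho^2-1)V_{t+1}.
$$
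Let $a_t=\max\{V_t-K(\rho^2-1),0\}$, and note that $a_t\le V_t\le\Lambda^2\le K$. If $a_{t+1}>0$, the last display says $V_{t+1}+V_{t+1}a_{t+1}/K\le V_t$. Hence $a_t\ge a_{t+1}+a_{t+1}^2/K>0$ and
$$
\frac1{a_{t+1}}-\frac1{a_t}\ge\frac1{K+a_{t+1}}\ge\frac1{2K}.
$$
It follows that $a_t\le2K/t$, so $V_t\le K(\rho^2-1+2/t)$.

If $\rho\le1$, parts (b) and (c) show that every orbit converges to $\pi^*$. In particular, there is no other fixed point. ∎

**Remark A.6 (Other mirror maps).** Sokota et al. (2023) study the update
$$
z'=\arg\min_{w\in\mathcal Z}\ \eta\bigl(\langle F(z),w\rangle+\alpha g(w)\bigr)+B_\psi(w;z)
$$
on a convex set $\mathcal Z$. Here $\psi$ is 1-strongly convex in some norm, $B_\psi$ is its Bregman divergence, and $F$ is monotone and $L$-Lipschitz in that norm. The function $g$ is differentiable and 1-strongly convex relative to $\psi$. The iterates and the solution $z^*$ lie in the interior of the domain of $\psi$.

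Put $Q=-F$, $\beta=1/\eta$ and $D=B_\psi$. Adding the first-order conditions for $z'$ and $z^*$ gives (8) with "$\le$" in place of "$=$". Steps 2–4 of Lemma A.4 hold unchanged, with strong convexity in place of Pinsker's inequality. Thus
$$
B_\psi(z^*;z')\le\max\Bigl\{\frac{1+\eta^2L^2}{(1+\eta\alpha)^2},\frac1{1+\eta\alpha}\Bigr\}B_\psi(z^*;z).
$$
This is a contraction whenever $\eta(L^2-\alpha^2)<2\alpha$. Their theorem assumes $\eta L^2\le\alpha$.

### A.3 Optimality of the Threshold and the Rates

**Proof of Theorem 5.2.**

*Step 1: The Jacobian.* We follow the computation of Ota et al. (2026). Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. In the centered logits $(x,y)=(\Pi\log p,\Pi\log q)$, the update for a shift $\tilde R$ is
$$
F(x,y)=\frac1{\alpha+\beta}\bigl(\beta x+\Pi\tilde R\sigma(y),\ \beta y-\Pi\tilde R^\top\sigma(x)\bigr)
$$
on $X=\mathbf 1^\perp\times\mathbf 1^\perp$. The matrices $C_p,C_q$ annihilate $\mathbf 1$ and are positive definite on $\mathbf 1^\perp$. Conjugating $\nabla F(x,y)$ by $\operatorname{diag}(C_p^{1/2},C_q^{1/2})$ gives
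$$
J=\frac1{\alpha+\beta}\begin{pmatrix}\beta I&B\\-B^\top&\beta I\end{pmatrix},\qquad B=C_p^{1/2}RC_q^{1/2}.
$$
The map $J$ is a positive multiple of the identity plus a skew-symmetric map. It is therefore normal and invertible, and its norm is $\lambda=\sqrt{\beta^2+\|B\|_2^2}/(\alpha+\beta)$. In particular, $F$ is a local diffeomorphism everywhere, so preimages of null sets under $F$ are null.

*Step 2: Choice of the shift.* Any $(p^*,q^*)\in\operatorname{int}\Delta$ is the fixed point for the shift
$$
\tilde R=R+(\alpha\log p^*-Rq^*)\mathbf 1^\top-\mathbf 1(\alpha\log q^*+R^\top p^*)^\top .
$$
Let $a,a',b,b'$ attain the maximum in $L(R)$, and let $(p^*,q^*)$ tend to $\bigl(\frac{e_a+e_{a'}}2,\frac{e_b+e_{b'}}2\bigr)$. Then $C_{p^*}\to\frac12ww^\top$, where $w=(e_a-e_{a'})/\sqrt2$ is a unit vector, and similarly for $C_{q^*}$. Hence, at the fixed point, $\|B\|_2\to L(R)$ and $\lambda\to\rho$.

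Set $r=1$ in part (a). In both (a) and (b) we then have $r<\rho$, so we can fix a shift with $\lambda>r$.

*Step 3: A null set of fast orbits.* We use the cone argument behind the stable manifold theorem, and pass to a null set of initial points as in Lee et al. (2016). Take the coordinates $z=\bigl(C_{p^*}^{1/2}(x-x^*),C_{q^*}^{1/2}(y-y^*)\bigr)$ with Euclidean norm $|\cdot|$. In these coordinates $F(0)=0$ and $\nabla F(0)=J$.

Let $X_1$ be the top eigenspace of $J^\top J$, and let $X_2$ be its orthogonal complement in $X$. Both are invariant under $J$, since $J$ is normal. We have $|Jw|=\lambda|w|$ on $X_1$, and $|Jw|\le\lambda_2|w|$ on $X_2$ for some $0\le\lambda_2<\lambda$. Choose $\varepsilon>0$ with $\lambda-2\varepsilon>\max\{r,\lambda_2+2\varepsilon\}$. Let $U$ be a closed ball around $0$ on which $\|\nabla F-J\|_2\le\varepsilon$.

Suppose that two points of $U$ differ by $w=w_1+w_2$, where $w_j\in X_j$ and $|w_2|\le|w_1|$. Their images differ by a vector $w'$ with $|w'-Jw|\le2\varepsilon|w_1|$. Hence
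$$
|w_1'|\ge(\lambda-2\varepsilon)|w_1|\ge(\lambda_2+2\varepsilon)|w_1|\ge|w_2'|.
$$
This estimate can be iterated as long as both orbits stay in $U$.

Let $Z$ be the Borel set of points whose orbit stays in $U$ and is $O(r^t)$. If two distinct points of $Z$ differed by an element of $X_1$, their distance at time $t$ would be at least a positive multiple of $(\lambda-2\varepsilon)^t$. This contradicts $\lambda-2\varepsilon>r$. So $Z$ meets each translate of $X_1$ at most once, and $Z$ is null by Fubini's theorem.

Every orbit that tends to $0$ and is $O(r^t)$ starts in $\bigcup_nF^{-n}(Z)$, which is null by Step 1. For $r=1$ this proves (a), because a convergent orbit must tend to the unique fixed point by Lemma A.5. For $r<1$ it proves (b), because $V_t=O(r^{2t})$ implies $|z_t|=O(r^t)$ by Pinsker's inequality and the smoothness of $\log$ at $\pi^*$.

*Step 4: Part (c).* Near the fixed point, $V=\frac12|z|^2+O(|z|^3)$. Thus $V_1/V_0\to\lambda^2$ as $z_0\to0$ within $X_1$, and $\lambda^2$ can be made arbitrarily close to $\rho^2$.

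Next, take $\pi_0=\sigma(sg)$ with $\|g\|_*>0$, and let $s\to\infty$. Put $c=\sum_i(\max g_i-\langle\pi_i^*,g_i\rangle)>0$. Since $Q$ is bounded, $V_0=cs+O(1)$ and $V_1=\frac\beta{\alpha+\beta}cs+O(1)$. So $V_1/V_0\to\beta/(\alpha+\beta)$. ∎

### A.4 Finite-Length Games

**Proof of Theorem 5.5.** As in Ota et al. (2026), we use induction on $h(s)$. Fix a state $s$, and write $\pi_t(s)=(p_t,q_t)$ and $V_t=D(\pi^*(s)\|\pi_t(s))$.

*Step 1: Reduction to a perturbed matrix game.* The game $R_s^{\pi^*}$ is $(L,0)$-regular. The update at $s$ is the update of Lemma A.4 for this game, with
$$
\zeta_t=(A_tq_t,-A_t^\top p_t),\qquad A_t=R_s^{\pi_t}-R_s^{\pi^*}.
$$
Put $\epsilon_t=\|\zeta_t\|_*/(\alpha+\beta)$. If $h(s)=1$, then $\epsilon_t=0$. Otherwise $R_s^\pi$ is a polynomial in the policies at the states with smaller $h$. The induction hypothesis then gives $\epsilon_t\to0$, and in the strict case it gives $\epsilon_t=O\bigl((t+1)^{h(s)-2}\kappa^{t/2}\bigr)$.

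*Step 2: The strict case.* Let $w_t=\sqrt{2V_t}\ge\|\pi_t(s)-\pi^*(s)\|$. Inequality (7) with $k=\kappa$ gives $w_{t+1}^2\le\kappa w_t^2+2\epsilon_tw_{t+1}$. Hence $w_{t+1}\le\sqrt\kappa\,w_t+2\epsilon_t$, and unrolling this recursion gives $w_t=O\bigl(t^{h(s)-1}\kappa^{t/2}\bigr)$.

*Step 3: The equality case.* Inequality (12) holds with the bounded term $\|\zeta_t\|_*$ added on the right. So the logits are bounded and Lemma A.3(c) applies. Inequality (7) with $k=\rho=1$ gives, for some finite $K$,
$$
V_{t+1}+V_{t+1}^2/K\le V_t+2\sqrt2\,\epsilon_t .
$$
The number $\ell=\limsup_tV_t$ is finite and satisfies $\ell+\ell^2/K\le\ell$. Thus $\ell=0$. ∎

## B. Details on the Examples

### B.1 Matching Pennies

**Proof of Proposition 6.1.** Here $L(R)=L$ and $\pi^*$ is uniform. Write $p\propto(e^x,e^{-x})$, $q\propto(e^y,e^{-y})$ and $w=(x,y)$. Then $V=\log\cosh x+\log\cosh y$. With $\tanh$ applied entrywise, the update is
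$$
w'=\frac{\beta w+O\tanh w}{\alpha+\beta},\qquad O=\begin{pmatrix}0&L\\-L&0\end{pmatrix}.\tag{13}
$$
If $w\ne0$, then $\langle w',\tanh w\rangle>0$, so the orbit never reaches $0$. The linear part of (13) is $\rho$ times a rotation. Also $|\tanh w-w|\le|w|^3/3$ and $L\le\rho(\alpha+\beta)$. Therefore
$$
|w_{t+1}|\ge\rho|w_t|\bigl(1-|w_t|^2/3\bigr).\tag{14}
$$

Let $\rho=1$. Theorem 5.1 gives $V_t=O(1/t)$, so $w_t\to0$. For large $t$, (14) then gives $|w_{t+1}|^{-2}\le|w_t|^{-2}+1$. Hence $|w_t|^2=\Omega(1/t)$ and $V_t=\Omega(1/t)$.

Let $\rho>1$. If $\limsup_t|w_t|^2<3(1-1/\rho)$, then (14) would eventually force geometric growth, which is a contradiction. So $\limsup_t|w_t|^2\ge3(1-1/\rho)$. Since $V$ is at least an absolute constant times $\min\{|w|^2,3\}$, the bound on $\limsup_tV_t$ follows. By Lemma A.5, the orbit does not converge. ∎

**Remark B.1 (Optimality of condition (5)).** Let $0\le\mu\le L$ and $\omega=\sqrt{L^2-\mu^2}$. Take four players with actions $a_i=\pm1$ and payoffs $u_i=a_i(Aa)_i$, where
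$$
A=\begin{pmatrix}0&O\\O&0\end{pmatrix},\qquad O=\begin{pmatrix}\mu&\omega\\-\omega&\mu\end{pmatrix}.
$$
Let $\delta$ be the difference of the mean actions under $\pi$ and $\nu$. Then $\|\pi-\nu\|=|\delta|$ and $\|Q(\pi)-Q(\nu)\|_*=|A\delta|=L|\delta|$. Also $\langle Q(\pi)-Q(\nu),\pi-\nu\rangle=\delta^\top A\delta\le\mu|\delta|^2$. So the game is $(L,\mu)$-regular, and the uniform profile is a fixed point.

On the invariant set where $\pi_1=\pi_3$ and $\pi_2=\pi_4$, the update is (13) with the new matrix $O$. Both $\langle w',\tanh w\rangle>0$ and (14) still hold, with $\rho$ as in Theorem 5.4. If (5) fails, the uniform fixed point therefore attracts no other point of this set.

### B.2 Local Stability without Global Convergence

**Proof of Proposition 6.2.** For large $M$, put $c=\sqrt M$ and
$$
R=\begin{pmatrix}M&-M&-c\\-M&M&-c\\c&c&0\end{pmatrix}.
$$
With $\delta_p=p_1-p_2$ and $\delta_q=q_1-q_2$, we have $Rq\equiv(M\delta_q,-M\delta_q,c)$ and $-R^\top p\equiv(-M\delta_p,M\delta_p,c)$.

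*Step 1: The fixed point.* The fixed point is $p^*=q^*\propto(1,1,e^{c/\alpha})$. Hence $\|C_{p^*}\|_2\le\operatorname{tr}C_{p^*}\le2(1-p_3^*)\le4e^{-c/\alpha}$. Since $\|R\|_2\le3M$,
$$
\|C_{p^*}^{1/2}RC_{q^*}^{1/2}\|_2\le12Me^{-\sqrt M/\alpha},
$$
which is less than $\varepsilon$ for large $M$.

*Step 2: An invariant region.* Write $p\propto(e^x,e^{-x},e^{\bar x})$ and $q\propto(e^y,e^{-y},e^{\bar y})$. The update is
$$
x'=\frac{\beta x+M\delta_q}{\alpha+\beta},\quad y'=\frac{\beta y-M\delta_p}{\alpha+\beta},\quad\bar x'=\frac{\beta\bar x+c}{\alpha+\beta},\quad\bar y'=\frac{\beta\bar y+c}{\alpha+\beta}.
$$
Put $\ell=1+c/\alpha$, and take $M$ so large that $M\ge4(\alpha+\beta)\ell$. We claim that the set
$$
\Omega=\bigl\{\bar x\le c/\alpha,\ \ \bar y\le c/\alpha,\ \ \max\{|x|,|y|\}\ge\ell\bigr\}
$$
is forward invariant. The first two constraints are preserved by the update of $\bar x$ and $\bar y$.

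The number $\delta_p=2\sinh x/(2\cosh x+e^{\bar x})$ has the sign of $x$. In $\Omega$, the bound $|x|\ge\ell$ implies $e^{|x|}\ge3e^{-|x|}+e^{\bar x}$, which is equivalent to $|\delta_p|\ge\frac12$. In that case $M|\delta_p|/(\alpha+\beta)\ge2\ell$. The same statements hold for $y$ and $\delta_q$.

Suppose that $|x|\ge\ell$ and $|y'|<\ell$. Then $y$ has the sign of $x$ and $|y|>\ell$. The two terms of $x'$ thus have the same sign, and $|x'|\ge2\ell$. Similarly, if $|y|\ge\ell$ and $|x'|<\ell$, then $x$ has the sign of $-y$ and $|x|>\ell$, so $|y'|\ge2\ell$. This proves the claim.

The set $\Omega$ is closed in these coordinates, has nonempty interior, and does not contain the unique fixed point. By Lemma A.5, no orbit that starts in $\Omega$ converges. ∎
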